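# A Nontrivial Minor-Closed Property Needs $n^2\log n$ Noisy Queries Exactly When It Contains All Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy query model of [Feige, Raghavan, Peleg and Upfal, SICOMP 1994], an algorithm asks whether pairs of vertices in an $n$-vertex graph are adjacent. Each answer is wrong independently with a fixed probability $p\in(0,1/2)$. Repetition decides any graph property with $O(n^2\log n)$ queries. [Gu, Li and Xu, COLT 2025] proved that Graph Connectivity needs this many, using inputs built from random trees. We ask whether it is the trees that make the logarithm necessary.

We answer this for every fixed nontrivial minor-closed property. If all forests have the property, it needs $\Theta(n^2\log n)$ noisy queries. If some forest does not, then $O(n^2\log\log n)$ queries suffice, with no promise on the input. In the second case our lower bound is $\Omega(n^2)$, and we leave the factor $\log\log n$ open.

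We also determine how the cost of Graph Connectivity depends on pathwidth. Under the promise that the input has pathwidth at most $w\ge1$, it is $\Theta(n^2\min\{w,\log n\})$.

## 1 Introduction

An algorithm with unreliable observations can protect itself by repeating them. The basic question is when it can do better. In the noisy query model [FRPU94], each query reads one input bit and receives the wrong value with probability $p$, independently of all other queries. The *noisy query complexity* of a problem is the least worst-case expected number of queries that achieves error probability at most $1/3$. For a graph on $n$ vertices, the input bits are the vertex pairs, and $O(n^2\log n)$ queries recover all of them.

Some graph properties need no logarithmic factor. The results of Kenyon and King [KK94] on bounded-width formulas give $O(n^2)$ for every property defined by finitely many forbidden subgraphs. In contrast, Gu, Li and Xu [GLX25] proved an $\Omega(n^2\log n)$ bound for Graph Connectivity and $s$-$t$ Connectivity. They later derived these bounds from a general theorem about sensitive edges of the hypercube [GLX26].

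The hard input in [GLX25] is a random spanning tree, possibly with one edge removed. Such a tree has long paths, which noise breaks in many places. It also branches at every scale. Which of these features is responsible for the lower bound?

Pathwidth separates the two. Graphs of bounded pathwidth can have long paths, cycles and ladders, but they exclude some forest as a minor. We show that excluding a single forest removes almost all of the overhead.

### 1.1 Minor-closed properties

A minor-closed class of graphs is *nontrivial* if it contains every edgeless graph but not every graph. For any other minor-closed class, membership is constant once $n$ is large.

**Theorem 1.1 (Minor-closed properties).** *Fix $p\in(0,1/2)$ and a nontrivial minor-closed class $\mathcal C$. The noisy query complexity of deciding whether an $n$-vertex graph belongs to $\mathcal C$ is*

1. *$\Theta(n^2\log n)$, if $\mathcal C$ contains all forests;*
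2. *$\Omega(n^2)$ and $O(n^2\log\log n)$, otherwise.*

Acyclicity, planarity and treewidth at most $w$ fall in the first case, for every fixed $w\ge1$. Pathwidth at most $w$ falls in the second. Detecting a fixed minor $H$ takes $\Theta(n^2\log n)$ queries if and only if $H$ has a cycle.

The first case follows by a short reduction from the hardness of $s$-$t$ Connectivity on forests, which is implicit in [GLX25]. Our main contribution is the algorithm for the second case. To our knowledge, a bound of $o(n^2\log n)$ was previously available only for classes with finitely many minimal forbidden subgraphs. That condition already fails for pathwidth at most $1$, where every cycle is a minimal forbidden subgraph.

For quantum queries, Childs and Kothari [CK12] showed that having finitely many forbidden subgraphs is what separates easy minor-closed properties from hard ones. Theorem 1.1 puts the boundary for noise in a different place. Excluded forests also mark a boundary in one-sided property testing of bounded-degree graphs [CGR+14], although that setting requires only an approximate decision.

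**Open Problem 1.** Can the upper bound in the second case be improved to $O(n^2)$?

### 1.2 Graph Connectivity

For Graph Connectivity we obtain matching bounds at every value of the pathwidth.

**Theorem 1.2 (Connectivity and pathwidth).** *Fix $p\in(0,1/2)$ and let $1\le w\le n$. Under the promise that the input has pathwidth at most $w$, Graph Connectivity has noisy query complexity $\Theta(n^2\min\{w,\log n\})$. The constants depend only on $p$, and the lower bound holds even for forests.*

Every forest has pathwidth $O(\log n)$, so the logarithm in [GLX25] can be read as a pathwidth.

Fotakis et al. [FGP+22] also use excluded minors to find spanning trees, under one-sided noise. Their assumption concerns a known graph of possible edges. Here every pair is a possible edge, and the assumption concerns the hidden graph.

### 1.3 Disjoint paths

Let $\kappa_G(A,B)$ be the maximum number of vertex-disjoint paths from $A$ to $B$ in $G$, allowing one-vertex paths. Write $\operatorname{pw}$ for pathwidth. The following result is the main step toward Theorem 1.1. The algorithm is not told $A$ or $B$.

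**Theorem 1.3 (Preserving disjoint paths).** *Fix $p\in(0,1/2)$ and integers $w,k\ge1$. There is an algorithm that, on any $n$-vertex graph $G$, makes $O(n^2\log\log n)$ noisy queries in expectation and outputs a graph $F$ on the same vertices. Each of the following holds with probability $1-o(1)$:*

1. *$F\subseteq G$;*
2. *for a fixed edge $e$ of $G$, either $\operatorname{pw}(F)>w$ or $e\in F$;*
3. *for fixed sets $A,B$ of at most $k$ vertices each, either $\operatorname{pw}(F)>w$ or $\kappa_F(A,B)=\kappa_G(A,B)$.*

*The $o(1)$ is uniform over $G,e,A,B$.*

## 2 Technical overview

In a sparse graph we can afford to confirm every edge that we find. The difficulty is with edges that we overlook.

### 2.1 Proof overview for Graph Connectivity

We merge components of the known graph, as in Borůvka's algorithm. Each component searches until it has found two neighbors. This takes a constant expected number of scans unless it has only one neighbor. In that case it is an end of a chain of components, and we charge its scans to the size of the whole chain.

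When the merged components branch or close a cycle, pathwidth increases. Hence $w+1$ phases, each costing $O(n^2)$, suffice.

### 2.2 Proof overview for disjoint paths

The lower bounds in [FRPU94, GLX25] pass to a model with non-adaptive observations followed by exact queries. We use such a model to design an algorithm. We draw a constant number of random subgraphs, each missing any given edge with probability $1/\operatorname{polylog}n$. We then learn the exact neighborhoods of at most $n/\log n$ vertices.

In this model, the chain argument finds most of each component. A sweep along known paths then finds maximum flows of bounded value. We use the resulting cuts to decompose the graph recursively, following the separator method of [RS95]. The terminals are random, as in [FM06].

The recursion has logarithmic depth, and we cannot afford new random subgraphs at each level. Reusing them appears to make later instances depend on earlier errors. We avoid this by always taking the *leftmost* minimum cut, which does not depend on the paths used to find it. The algorithm therefore follows an ideal decomposition that is independent of the noise. An error affects only the region in which it occurs.

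### 2.3 Proof overview for minor-closed properties

If $G\notin\mathcal C$, either a bounded number of flows certify large pathwidth, or a part of $G$ with bounded pathwidth contains a forbidden minor. Cut that part along its smallest separators into a sequence of segments. Given any maximum family of disjoint paths through the sequence, all but a bounded number of segments can be replaced by those paths without losing the minor.

Recursion reduces the minor to a bounded number of flows and edges. This step adapts the use of linked decompositions for bounding obstruction sizes [Lag98, KK14].

## 3 Preliminaries

Graphs are simple, and the input $G$ has vertex set $V=[n]$. We count only queries and assume that $n$ is large. The set $N(U)$ consists of the vertices outside $U$ that have a neighbor in $U$.

A *path decomposition* is a sequence of vertex sets, called bags, such that every edge lies in a bag and every vertex lies in a nonempty interval of bags. Pathwidth is the least possible maximum bag size, minus one. It is the maximum over components, and deleting a vertex lowers it by at most one. Repeatedly deleting centroids shows that an $m$-vertex forest has pathwidth at most $\log_2m$.

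**Theorem 3.1 ([RS83, RS04]).** *Every minor-closed class is defined by finitely many forbidden minors. If it omits a forest, then its members have bounded pathwidth.*

The next facts are standard; see [EST94] for closely related statements.

**Lemma 3.2.** *Let $F$ be a graph.*

1. *If $\operatorname{pw}(F)\le w$, its vertices can be ordered so that every prefix has at most $w$ vertices with a neighbor outside the prefix. In particular, $|E(F)|\le w|V(F)|$. Its edges can be ordered so that at most $w+1$ vertices are incident with both any given prefix and its complement.*
2. *Suppose $F$ has three disjoint connected subgraphs of pathwidth at least $r$, and each two are joined by a path avoiding the third. Then $\operatorname{pw}(F)\ge r+1$.*

*Proof.* For the first part, order vertices or edges by the first bag containing them. The vertices being counted all lie in the first bag of the next vertex or edge. In the vertex case, that bag also contains the next vertex itself.

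For the second part, a decomposition of width $r$ would have a bag contained in each of the three subgraphs. The middle bag would separate the other two, a contradiction. ∎

We access $G$ through the asymmetric bit test of [GLX25], with the following parameters.

**Lemma 3.3 ([GLX25]).** *For $0<q\le1/2$, there is a test that accepts an edge with probability at least $1-q$ and accepts a non-edge with probability at most $n^{-10}$. Its expected cost is $O(\log n)$ on an edge and $O(\log(1/q))$ on a non-edge.*

Our algorithms make $O(n^2\log n)$ tests. At the price of $o(1)$ in error probability, we analyze them as if no non-edge were ever accepted.

## 4 Graph Connectivity

This section proves Theorem 1.2. Its first lemma is also used in Section 5.

### 4.1 Chains

Let $F$ be a growing spanning subgraph of $G$. At some moment, designate some components of $F$ as *nodes*, and let $D$ be the set of remaining vertices. These vertex sets stay fixed while $F$ grows.

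Let $\Gamma$ be the graph in which two nodes are adjacent if $G$ joins them by a path with all internal vertices in $D$. Define $\widehat\Gamma$ in the same way using $F$. Thus $\widehat\Gamma$ starts edgeless and grows inside $\Gamma$.

Some nodes are *active*, and $M$ is their total number of vertices. A *chain* is a component of $\widehat\Gamma$ that is a path of active nodes, possibly a single node. Its size $|Q|$ is the number of vertices in its nodes. An end of a chain is *loose* if its degree is smaller in $\widehat\Gamma$ than in $\Gamma$. A chain is *complete* if each of its nodes has the same degree in both graphs.

**Lemma 4.1.**

1. *Suppose all nodes have pathwidth at least $r$ in $F$, and inactive nodes have pathwidth at least $r+1$. A component of $F$ that contains nodes has pathwidth at least $r+1$ unless its nodes form a chain.*
2. *For each node $B$ with $\deg_\Gamma B\le1$, choose at most one chain $Q_B$ that contains it at some time. Then $\sum_B|Q_B|\le2M$.*
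3. *An incomplete chain has a loose end or a node of $\Gamma$-degree at least $3$. Suppose that, at some moment, each edge of $\Gamma$ at an active node lies in $\widehat\Gamma$ with probability at least $1-q$. At any later moment, the chains containing a node of $\Gamma$-degree at least $3$ have expected total size at most $6qM$.*

*Proof.* A component of $\widehat\Gamma$ that is not a chain contains an inactive node, a node with three neighbors, or a cycle. In the last two cases, apply Lemma 3.2 to the three neighbors or to three nodes of the cycle. This proves part 1.

The chains containing a given node are nested in time. The last of them has at most two nodes of $\Gamma$-degree at most $1$. So each node is counted at most twice in part 2.

The first claim of part 3 holds because internal nodes of a chain have $\widehat\Gamma$-degree $2$. For the second, fix an active node $B$. Follow paths of $\Gamma$ from $B$, stopping at the first node of degree at least $3$, which may be $B$ itself. There are at most two stopping nodes. A chain of the stated kind through $B$ contains one of them. That node is then active, and one of three fixed edges at it is absent from $\widehat\Gamma$. This has probability at most $6q$. ∎

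### 4.2 Upper bound

We may assume $w\le\log n$, since otherwise we recover the whole graph. Suppose first that $G$ is connected. To *scan* a node $B$, test all unaccepted pairs with an end in $B$, using $q=1/24$, and add the accepted pairs to $F$. This takes at most $n|B|$ tests.

Start with $F$ edgeless and stop as soon as it is connected. At the start of phase $r=0,1,\ldots,w$, all components have pathwidth at least $r$. Repeat the following round until none has pathwidth exactly $r$.

1. Take all components as nodes. Those of pathwidth exactly $r$ are active.
2. Scan each active node once.
3. While some chain $Q$ has an end $B$ scanned fewer than $12|Q|/|B|$ times in this round, scan $B$ again.

Call a scan of $B$ *useful* if $\deg_{\widehat\Gamma}B<\min\{2,\deg_\Gamma B\}$ when it starts. Such a scan raises $\deg_{\widehat\Gamma}B$ with probability at least $23/24$. Each node therefore has fewer than $3$ useful scans in expectation.

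Every other scan in Step 3 is of a node with $\Gamma$-degree at most $1$. Apply Lemma 4.1(2) to the chain at each such node's last scan. These scans take at most $24Mn$ tests in total. So the round takes $O(Mn)$ tests in expectation.

If a chain $Q$ finishes with a loose end $B$, then $B$ had at least $12|Q|/|B|$ scans, all useful. Such chains have expected total size at most $3M/12$. By Lemma 4.1(3), the other incomplete chains contribute at most $6M/24$.

Unless $F$ is connected, every chain is incomplete. By Lemma 4.1(1), only chains can remain active. Thus each round halves $M$ in expectation, and a phase takes $O(n^2)$ expected tests. Since $\operatorname{pw}(G)\le w$, the algorithm stops by phase $w$.

On a general input satisfying the promise, stop after ten times the resulting bound of $O(wn^2)$ tests. Answer "connected" if $F$ is connected. The error probability is at most $1/10+o(1)$. Each of the at most $wn$ edges is tested $O(1)$ times in expectation, so Lemma 3.3 gives $O(wn^2)$ noisy queries.

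### 4.3 Lower bound

We replace the vertices of the random tree in [GLX25] by stars. The reduction to hidden edges and exact queries follows [FRPU94, GLX25]. Sampling a uniformly random pair of adjacent inputs follows [GLX26].

**Proposition 4.2.** *For all sufficiently large $k\le n$, there are vertices $s,t$ such that $\Omega(n^2\log k)$ noisy queries are needed to distinguish spanning trees from two-component forests separating $s$ and $t$. This holds even for pathwidth at most $\log_2k+3$.*

*Proof.* Fix $k$ disjoint stars with $b=\lfloor n/k\rfloor$ vertices each. Let $s,t$ be the first two centers, and attach leftover vertices to $s$. A *link* is a pair of vertices in different stars.

Let $\mathcal Y$ be the set of trees obtained by adding $k-1$ links. Let $\mathcal P$ be the set of pairs $(x,e)$ with the following properties. The forest $x$ is obtained by adding $k-2$ links, separates $s$ from $t$, and has at least $k/3$ stars in each component. The link $e$ joins its two components. Cayley's and Stirling's formulas give

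$$
\frac{|\mathcal P|}{|\mathcal Y|}
=\frac1{k^{k-2}}\sum_{k/3\le i\le2k/3}\binom{k-2}{i-1}i^{i-1}(k-i)^{k-i-1}
=\Theta(\sqrt k).
$$

In each of these forests, at most $3k$ vertices are centers or ends of links. The other vertices are leaves attached to centers, and adding them raises pathwidth by at most one. This gives the pathwidth bound.

By amplification and Markov's inequality, it suffices to consider an algorithm with error at most $1/10$ that always makes at most $Q$ queries. Put

$$
m=\left\lfloor\frac{\log k}{4\log((1-p)/p)}\right\rfloor,
\qquad q=\left(\frac p{1-p}\right)^m\ge k^{-1/4}.
$$

The law of $m$ answers on an edge is a mixture that gives weight $q$ to their law on a non-edge. So hide each edge independently with probability $q$ and reveal the others. The revealed graph suffices to simulate the first $m$ answers on every pair. At most $Q/m$ exact queries simulate the remaining answers.

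Choose $(x,e)$ uniformly from $\mathcal P$ and let $y=x+e$. Compare three experiments:

- (a) The input is $x$, with edges hidden independently.
- (b) The input is $y$, with $e$ hidden and the other edges hidden independently.
- (c) The input is $y$, with all edges hidden independently.

Experiments (a) and (b) can be coupled to agree unless $e$ is queried exactly. Given the entire run in (a), the link $e$ is uniform among at least $\frac29(kb)^2\ge n^2/18$ choices. Their acceptance probabilities differ by at most $18Q/(mn^2)$.

Given $y$, the link $e$ is uniform in $L_y=\{e:(y-e,e)\in\mathcal P\}$. The likelihood ratio of a hidden set $J$ in (b) relative to (c) is $|J\cap L_y|/(q|L_y|)$. Under (c), this ratio has mean $1$ and variance at most $1/(q|L_y|)$. Also, $\mathbb E[1/|L_y|]\le|\mathcal Y|/|\mathcal P|$. By Cauchy–Schwarz, (b) and (c) have total variation distance $O(k^{-1/8})$.

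Consequently $4/5\le18Q/(mn^2)+O(k^{-1/8})$, as required. ∎

Taking $k=\min\{n,2^{w-3}\}$ proves the lower bound in Theorem 1.2 for large $w$. For bounded $w$, take two stars of nearly equal size joined by at most one link. These graphs have pathwidth $1$, and detecting the link needs $\Omega(n^2)$ queries even without noise. This completes the proof of Theorem 1.2.

## 5 Disjoint paths

This section proves Theorem 1.3. Constants may depend on $p,w,k$, and we assume $k\ge w+1$. Call a graph *wide* if its pathwidth exceeds $w$.

### 5.1 Samples and rows

Set
$$q=(\log n)^{-12},\qquad \ell=(\log n)^3.$$

A *sample* is the graph obtained by testing every pair with parameter $q$. If a sample acquires more than $wn$ edges, we stop and output it, since it is wide. A sample therefore costs $O(n^2\log\log n)$ expected queries.

Querying the *row* of a vertex means learning all its edges. Tests with parameter $n^{-10}$ do this at cost $O(n\log n)$. We may treat rows as exact, and we store them so that each is paid for once.

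It suffices to use $O(1)$ independent samples and at most $n/\log n$ distinct rows. The next two procedures are deterministic given their arguments, their samples and $G$. In particular, they do not use edges learned by other calls.

### 5.2 Finding components

**Lemma 5.1.** *There is a procedure $\mathrm{Pieces}(U)$ that uses $w+1$ samples and returns a spanning subgraph of $G[U]$, whose components we call pieces. Inside each component $R$ of $G[U]$, it acts exactly as $\mathrm{Pieces}(R)$ does. For a fixed connected set $R$ and a fixed $x\in R$:*

1. *it queries $O(\sqrt q\,|R|)$ rows in expectation;*
2. *with probability $1-O(\sqrt q)$, its output is wide or $x$ lies in a piece of size greater than $|R|/2$.*

*Proof.* Maintain a graph $F$ on $U$ whose components are *live* or *dormant*. Initially all vertices are live singletons. To *open* a set, query its rows and add the resulting edges within $U$ to $F$.

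In phase $r=0,\ldots,w$, apply Section 4.1 to $G[U]$. The nodes are the live components, all active, and $D$ is the set of dormant vertices. Call the components of $G[D]$ *pools*. Whenever an edge from a node to a pool is added, open that entire pool by graph search. The phase has three steps.

1. Add all edges of a new sample that lie in $U$ and have an end in a node.
2. While a chain $Q$ has an unopened end $B$ with $|B|\le\sqrt q\,|Q|$, open such an end, choosing by smallest vertex label.
3. Make the components of $F$ corresponding to chains dormant. The other components containing nodes are live.

By Lemma 4.1(1), live components after phase $r$ have pathwidth at least $r+1$. Different components of $G[U]$ do not interact, so take $U=R$. Then $\Gamma$ is connected whenever there are nodes.

Condition on the earlier phases. After Step 1, each edge of $\Gamma$ is in $\widehat\Gamma$ with probability at least $1-q$, because sampling the first edge of a corresponding path is enough. Call $B$ *deficient* if at that point $\deg_{\widehat\Gamma}B<\min\{2,\deg_\Gamma B\}$. Deficient nodes have expected total size at most $2q|R|$.

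If a chain $Q$ finishes with a loose end $B$, then $B$ is deficient and unopened. Hence $|Q|<|B|/\sqrt q$. Together with Lemma 4.1(3), this bounds the expected total size of incomplete chains by $(2\sqrt q+6q)|R|$. Call a vertex *lost* if it lies in a node of an incomplete chain at the end of some phase. The expected number of lost vertices is $O(\sqrt q\,|R|)$.

Once a complete chain becomes dormant, no nodes remain. Thus all vertices in opened pools are lost. An end opened in Step 2 is deficient or has $\Gamma$-degree at most $1$. By Lemma 4.1(2), ends of the latter kind have total size at most $2\sqrt q\,|R|$ per phase. This proves part 1.

With probability $1-O(\sqrt q)$, fewer than $|R|/2$ vertices are lost. If the output is not wide, all other vertices become dormant together, in a complete chain. The vertex $x$ belongs to that piece unless, in that phase, it lies in a pool that is not opened. In any phase with nodes, every pool has an edge to a node. So this exception has probability at most $(w+1)q$ over all phases. ∎

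### 5.3 Finding flows

We first restate the augmenting-path method for unit vertex capacities. Let $A,B\subseteq R$. Let $P_1,\ldots,P_j$ be disjoint $A$–$B$ paths in $G[R]$, each meeting $A$ only at its first vertex and $B$ only at its last. Write $P$ for their vertex set. A *bridge* is a component of $G[R\setminus P]$.

A *front* consists of one vertex on each path, initially the first. An *ear* is a path in $G[R]$ with no internal vertex in $P$ that

- starts in $A\setminus P$, or on some $P_i$ strictly before the front; and
- ends in $B\setminus P$, or on some $P_i$ strictly after the front.

An ear ending in $B\setminus P$ is *final*. Following any other ear advances the front on one path to the end of that ear.

This is a search of the usual residual network, in which each vertex is split into an entry and an exit joined by a unit arc, and all other arcs have infinite capacity. If a final ear appears, the paths and the followed ears contain $j+1$ disjoint $A$–$B$ paths. If no ear remains, the front is a minimum $A$–$B$ separator, called the *leftmost cut*. It depends only on $G[R],A,B$, because all maximum flows have the same residual set reachable from the source.

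Write $\kappa=\kappa_{G[R]}(A,B)$. The *answer* for $(A,B)$ consists of $\min\{k,\kappa\}$ and, if $\kappa<k$, the leftmost cut.

**Lemma 5.2.** *There are at most $3\min\{k,\kappa\}$ vertices, called witnesses, such that $(A\cap C,B\cap C)$ has the same answer in $G[R]$ as $(A,B)$ whenever $C$ contains the witnesses.*

*Proof.* Take the ends of $\min\{k,\kappa\}$ disjoint paths. If $\kappa<k$, also take, for each vertex of the leftmost cut, the starting vertex in $A$ of a residual path to its entry. Restricting the terminals preserves the flow and these residual paths, and creates no new residual paths. ∎

**Lemma 5.3.** *There is a procedure $\mathrm{Flow}(U,A,B,m)$ using $k(w+2)$ samples with the following properties. Suppose $A,B$ lie in one component $R$ of $G[U]$. In any other component $R'$, it queries only rows queried by $\mathrm{Pieces}(R')$ with one of $k$ fixed groups of samples. In $R$, it acts as $\mathrm{Flow}(R,A,B,m)$.*

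*If $R,A,B,m$ are independent of its samples and $|R|/2\le m\le|R|$, it queries $O(q^{1/4}|R|)$ rows of $R$ in expectation. With probability $1-O(q^{1/4})$, it either finds a wide subgraph or returns the correct answer together with $\min\{k,\kappa\}$ disjoint paths.*

*Proof.* Make up to $k$ augmentation attempts, each with its own samples. Given $P_1,\ldots,P_j$, start the attempt with the edges from $\mathrm{Pieces}(U\setminus P)$ and one more sample. Follow known ears whenever possible.

Call a vertex of $P$ *finished* if this attempt has queried its row and all rows of the bridges adjacent to it. Perform up to $q^{1/4}m$ rounds. In each round, on each $P_i$, take the first unfinished vertex after the front, if there is one. Query one more row toward finishing it, exploring its bridges by graph search. Augment if a final ear appears. If none appears, return the current paths and front.

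The claims about rows follow from Lemma 5.1. To prove correctness, condition on the paths at the start of an attempt and consider an ideal search that knows $G$. It stops if there is a final ear or no ear. Otherwise, it selects for each path an ear reaching farthest along that path, if one exists. It follows these ears simultaneously and repeats.

The *window* of a selected ear is the part of its destination path after the old front, up to and including the new front. Its *zone* consists of the window and all adjacent bridges.

Windows are disjoint, and a bridge is adjacent to at most three windows on each $P_i$. Indeed, after the second such window, it has a neighbor strictly before the front. The next stage then reaches at least its last neighbor on $P_i$. Thus the zone sizes sum to at most $3k|R|$.

Call an ideal ear *missed* if the output of $\mathrm{Pieces}$ is not wide and the initially known edges contain no ear with the same ends. An ear consists of at most two edges incident with $P$ and at most one path in a bridge. Applying Lemma 5.1 to the ends of that path shows that the ear is missed with probability $O(\sqrt q)$.

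The zones of missed ears therefore have expected total size $O(\sqrt q\,|R|)$. With probability $1-O(q^{1/4})$, their total size is at most $q^{1/4}m$, and the final ideal ear, if any, is not missed. Assume this and that no wide graph is found.

Suppose the actual front has not yet caught up with the final ideal front. Take the earliest ideal ear whose end $v$ is still ahead. Its start is available, so it was missed and $v$ is unfinished. The next round then queries a new row in its zone. Hence the actual search catches up within the allowed rounds. It augments if $j<\kappa$ and reaches the leftmost cut if $j=\kappa$. A union bound over the attempts finishes the proof. ∎

### 5.4 The ideal decomposition

Let $R$ be connected, and let $W$ be either a subset of $R$ or the set $N(R)$. For $A\subseteq W$, put $A^*=A$ in the first case and $A^*=N(A)\cap R$ in the second. A pair of disjoint sets $A,B\subseteq W$ is *balanced* if both have size at least $|W|/4$. It is a *split* of $W$ if, in addition, $\kappa_{G[R]}(A^*,B^*)\le w$.

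**Lemma 5.4.** *Let $|W|\ge4w+4$. Suppose that, for every balanced pair, $F$ contains $w+1$ disjoint $A^*$–$B^*$ paths in $R$. When $W=N(R)$, suppose also that $F$ contains edges joining their ends to $A$ and $B$, respectively. Then $F$ is wide.*

*Proof.* Otherwise take the vertex order of Lemma 3.2 and a prefix containing $\lfloor|W|/2\rfloor$ vertices of $W$. Let $X$ consist of its at most $w$ vertices with a neighbor outside it. Let $A$ be the part of $W\setminus X$ in the prefix, and $B$ the part of $W$ outside it. This pair is balanced, and each of its $w+1$ paths must meet $X$, a contradiction. ∎

Fix a sufficiently large constant $K\ge4w+4$. We define *regions* recursively, starting with the components of $G$. A region of size at most $\ell$ has no children. In a larger region $R$, choose a uniformly random $K$-set $Y\subseteq R$.

Call $R$ *stuck* if $Y$ has no split, or if $|N(R)|\ge K$ and $N(R)$ has no split. A stuck region has no children. Otherwise let $S_R$ be the union of

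- the set $Y$;
- the leftmost cut for the first split of $Y$;
- the leftmost cut for the first split of $N(R)$, if $|N(R)|\ge K$.

Here "first" refers to a fixed order on pairs of vertex sets. The children of $R$ are the components of $G[R\setminus S_R]$. This construction does not involve the samples.

**Lemma 5.5.** *Always $|S_R|\le2K$ and $|N(R)|\le8K$. With probability $1-o(1)$, every vertex lies in at most $d=O(\log n)$ regions.*

*Proof.* The first bound is immediate. If $|N(R)|<K$, a child has at most $3K$ neighbors. Otherwise, a child misses $A^*$ or $B^*$ for the chosen split of $N(R)$. It then has at most $\frac34|N(R)|+2K$ neighbors. The second bound follows by induction.

Suppose a child has more than $0.999|R|$ vertices. Let $X$ be the cut chosen for $Y$. The largest component of $G[R]-X$ also has more than $0.999|R|$ vertices, and it misses at least $K/4$ points of $Y$.

We use a sample compression argument [LW86]. View $Y$ as a random ordered tuple. By Lemma 5.2, the cut $X$ is determined by at most $3w$ entries and their roles as sources or sinks. There are at most $(2K+1)^{3w}$ choices of positions and roles. Given these entries, the large component is determined. Each further entry misses it with conditional probability at most $1/500$. So the probability of such a child is at most
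$$(2K+1)^{3w}\,2^K\,500^{\,3w-K/4},$$
which is below $1/2$ for large $K$.

Thus each step along the regions containing a fixed vertex shrinks the size by a factor $0.999$, or ends the sequence, with conditional probability at least $1/2$. A Chernoff bound and a union bound give the claim. ∎

### 5.5 The algorithm

Draw one group of samples for the top-level calls to $\mathrm{Pieces}$, another for all calls to $\mathrm{Flow}$, and one extra sample. Let $F$ consist of all edges seen in any sample or row. Start with $S=\emptyset$ and repeat:

1. Run $\mathrm{Pieces}(V\setminus S)$ and take a largest piece $C$. Stop if $|C|\le\ell$.
2. Choose a uniformly random $K$-set $Y\subseteq C$, and let $Z=S\cap N(C)$.
3. For all disjoint $A,B\subseteq Y$, run $\mathrm{Flow}(V\setminus S,A,B,|C|)$. For all disjoint $A,B\subseteq Z$, do the same with terminals $N(A)\cap C$ and $N(B)\cap C$.
4. Use the returned answers to select cuts as in Section 5.4, with $Z$ in place of $N(R)$. Omit a cut if there is no split. Add $Y$ and the selected cuts to $S$, and query their rows.

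The rows of $S$ determine $Z$ and its neighborhoods. We also stop if $F$ becomes wide or the number of distinct rows would exceed $n/\log n$. The output is $F$.

The query bound and parts 1 and 2 of Theorem 1.3 follow from Section 5.1. For part 3, we first analyze the algorithm without the row limit.

**Following the decomposition.** Give each vertex set $R$ an independent random order. The ideal construction uses its first $K$ vertices. When the algorithm processes a piece $C$ in a component $R$ of $G-S$, let it use the first $K$ vertices of $C$ in that order. Each set $R$ is processed at most once, so this is a valid coupling. Condition on orders for which Lemma 5.5 holds.

Call a region $R$ of size greater than $\ell$ *good* if $\mathrm{Pieces}(R)$ returns a wide graph, or if both of the following hold:

- It has a piece $C$ of size greater than $|R|/2$ that contains the ideal set $Y$ and a neighbor of each vertex of $N(R)$. This piece also contains the witnesses for $(A^*,B^*)$, for all disjoint $A,B$ within $Y$ or within $N(R)$.
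- All the corresponding calls $\mathrm{Flow}(R,A^*\cap C,B^*\cap C,|C|)$ succeed in the sense of Lemma 5.3.

Otherwise call it *bad*. Only $O(1)$ vertices and calls are involved, and $C$ is independent of the samples for $\mathrm{Flow}$. Hence each region is bad with probability $O(q^{1/4})$.

When the algorithm processes a good region, it finds a wide graph or adds exactly $S_R$ to $S$. If that region is stuck, Lemma 5.4 forces the first outcome. By induction, every component of $G-S$ during the run is a region or lies inside a bad region.

**Number of rows.** Every queried row lies in a bad region, lies in some $S_R$, or is queried inside a region by one of the calls bounded in Lemmas 5.1 and 5.3. Repeating a call queries no new rows. The region sizes sum to at most $dn$, and at most $dn/\ell$ regions have size greater than $\ell$. The expected number of distinct rows is therefore
$$O(q^{1/4}dn+dn/\ell)=O(n/\log^2n).$$
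The row limit is reached with probability $o(1)$.

**Preserving a flow.** Fix $A,B$. Call a region *big* if it has more than $2\ell$ vertices. If a big region and its ancestors are good, the algorithm processes it unless it finds a wide graph first. So if some big region is stuck, $F$ is wide with probability $1-o(1)$. Assume that none is stuck.

Let $\mathcal A$ consist of the big regions meeting $A\cup B$, and put $S^*=\bigcup_{R\in\mathcal A}S_R$. Both have size $O(\log n)$. The components of $G-S^*$ are regions outside $\mathcal A$ whose ancestors lie in $\mathcal A$.

Fix a maximum family of disjoint $A$–$B$ paths in $G$. It meets at most $k+|S^*|$ of these components. Let $\mathcal B$ be the ones it meets, and let $G^*$ be induced by them together with $S^*$. Then $\kappa_{G^*}(A,B)=\kappa_G(A,B)$.

With probability $1-O((q^{1/4}+\ell^2q)\log n)=1-o(1)$, all big regions in $\mathcal A\cup\mathcal B$ are good, and the extra sample contains every edge inside the other regions of $\mathcal B$. Assume this and that $F$ is not wide. Then $F$ contains every edge of $G^*$ except possibly edges inside big regions of $\mathcal B$. In each such region, it preserves all flows between neighborhoods of disjoint subsets of $N(R)$, up to value $k$.

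Suppose a set $X$ of size less than $\kappa_G(A,B)\le k$ separates $A$ from $B$ in $F\cap G^*$. Let $L$ be the set reachable from $A\setminus X$ in $(F\cap G^*)-X$. For each big $R\in\mathcal B$, put
$$A_R=N(R)\cap L,\qquad B_R=N(R)\setminus(L\cup X).$$
The set $X\cap R$ separates $A_R^*$ from $B_R^*$ in $F[R]$. This flow is preserved, so Menger's theorem gives a separator in $G[R]$ that is no larger. Replace $X\cap R$ by that separator, for every such $R$.

An $A$–$B$ path in $G^*$ avoiding the new set starts in $L$. Edges outside the big regions keep it in $L$. A passage through a big region $R$ starts in $A_R$ and must return to $A_R$. These regions contain no vertex of $A\cup B$, so the path ends in $L\cap B$, which is empty. The new set therefore separates $A$ from $B$ in $G^*$, contradicting its size. This proves Theorem 1.3. ∎

## 6 Minor-closed properties

We now prove Theorem 1.1.

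### 6.1 Lower bounds

Suppose $\mathcal C$ contains all forests. Choose $H\notin\mathcal C$ minimizing the cycle rank, which is the number of edges minus the number of vertices plus the number of components. Then $H$ has an edge $st$ on a cycle.

Take an input from Proposition 4.2 on $n'=n-|V(H)|+2$ vertices, with $k=n'$. Glue it to $H-st$ at $s$ and $t$. If the input is a tree, the result contains a subdivision of $H$ and is outside $\mathcal C$. If the input separates $s$ from $t$, the result has smaller cycle rank than $H$ and belongs to $\mathcal C$. This gives $\Omega(n^2\log n)$, matching the cost of recovering the graph.

From now on, suppose $\mathcal C$ omits a forest. By Theorem 3.1, its members have pathwidth at most some $w\ge1$, and its forbidden minors have at most some $h$ vertices. An edge-maximal member on $V$ has at most $wn$ edges. Adding any of its $\Omega(n^2)$ non-edges leaves $\mathcal C$. The sensitivity bound [Nis89] gives $\Omega(n^2)$ queries even without noise.

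### 6.2 Reduction to bounded pathwidth

Set $z=4w+4$, $k_0=h+2w+2$ and $k=k_0+z$. Run the algorithm of Theorem 1.3 independently $k_0+2$ times. Accept if the union of its outputs belongs to $\mathcal C$. Members of $\mathcal C$ are accepted with probability $1-o(1)$, and a wide union is always rejected.

Let $G\notin\mathcal C$. Choose an inclusion-minimal set $U$ with $G[U]\notin\mathcal C$ and $|N(U)|\le z$. Such a set exists because $V$ qualifies. Adding $N(U)$ to both terminal sets shows that Theorem 1.3 also preserves flows *inside $G[U]$* between sets of size at most $k_0$.

Suppose $U$ is connected, $|N(U)|=z$, and $N(U)$ has no split. For each balanced pair, fix $w+1$ disjoint paths and edges joining their ends to the pair. Theorem 1.3 applies to these edges and to the flows between these ends. By Lemma 5.4, one run is wide with probability $1-o(1)$.

In every other case, minimality gives $\operatorname{pw}(G[U])\le2w+1$:

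- If $G[U]$ is disconnected, each component belongs to $\mathcal C$.
- If $|N(U)|<z$, deleting any vertex of $U$ leaves a member of $\mathcal C$.
- If $N(U)$ has a split and has size $z$, delete a corresponding cut of size at most $w$. Each remaining component is a proper subset of $U$ with at most $3z/4+w\le z$ neighbors, so it belongs to $\mathcal C$.

It remains to preserve a forbidden minor $H$ of $G'=G[U]$ under this pathwidth bound.

### 6.3 Linked orders and patterns

Let $T$ contain one vertex from each branch set of a model of $H$ in $G'$. For $Z\subseteq E(G')$, let $\partial Z$ consist of $T$ and the vertices incident with both $Z$ and its complement. The function $|\partial Z|$ is submodular.

For an edge order $e_1,e_2,\ldots$, write $E_i=\{e_1,\ldots,e_i\}$ and $W_i=\partial E_i$. By Lemma 3.2, some order has $|W_i|\le k_0$ for all $i$. Among these orders, fix one minimizing $\sum_i|W_i|$. The next lemma is the standard linkedness property [Lag98, KK14], in the form we need.

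**Lemma 6.1.** *If $i<j$ and $|W_i|=|W_j|=\min_{i\le l\le j}|W_l|=\kappa$, then $G'$ has $\kappa$ disjoint $W_i$–$W_j$ paths.*

*Proof.* Otherwise there is a separator $X$ of size less than $\kappa$, and $T\subseteq X$. Let $Z$ consist of $E_i$ and the edges of $E_j\setminus E_i$ with an end reachable from $W_i\setminus X$ in $G'-X$. A reachable vertex of $\partial Z\setminus X$ would lie in $W_j$. An unreachable one would lie in $W_i$. Both are impossible, so $|\partial Z|<\kappa$.

Now choose $Z$ minimizing $|\partial Z|$ subject to $E_i\subseteq Z\subseteq E_j$. Move its edges to the front, preserving the order within $Z$ and within its complement. For $i<l\le j$, the new prefix ending at $e_l$ is $E_l\cap Z$ or $E_l\cup Z$. By submodularity and minimality, each has boundary size at most $|W_l|$. One of these prefixes is $Z$, for which the inequality is strict. This contradicts the choice of order. ∎

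A *pattern* of an edge set $I$ on a vertex set $W$ is a rooted minor with roots $W$. Explicitly, it is a graph on $W$ for which there are disjoint sets $C_v\ni v$, each connected by edges of $I$, with an edge of $I$ between $C_u$ and $C_v$ for every pattern edge $uv$. A subset $I'\subseteq I$ *represents $I$ on $W$* if it has the same patterns. Write $V(I)$ for the ends of edges in $I$.

**Lemma 6.2.** *Let $I,J$ be disjoint edge sets with $V(I)\cap(V(J)\cup W')\subseteq W$. If $I'$ represents $I$ on $W$, then $I'\cup J$ represents $I\cup J$ on $W'$.*

*Proof.* Take a model of a pattern of $I\cup J$ on $W'$. Every vertex of $V(I)$ in a branch set is joined to $W$ by edges of $I$ within that branch set. We can therefore partition the model's vertices in $V(I)\cup W$ into $I$-connected sets $D_u$, each containing exactly one $u\in W$ and lying in one branch set. Put $D_u=\{u\}$ for unused $u\in W$.

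The edges of $I$ between the sets $D_u$ define a pattern. Realize it in $I'$, and replace each $D_u$ by its new branch set. Only vertices of $V(I)\setminus W$ change, and these lie outside $V(J)\cup W'$. The original branch sets remain disjoint and connected, and keep their adjacencies. ∎

**Lemma 6.3.** *Let $l_0<\cdots<l_s$ be positions whose boundaries $B_a=W_{l_a}$ all have size $\kappa$. Put $I_a=E_{l_a}\setminus E_{l_{a-1}}$ and $M_a=I_1\cup\cdots\cup I_a$. Let $L$ be the edge set of any $\kappa$ disjoint $B_0$–$B_s$ paths in $G'$. Then $L$, together with a number of the sets $I_a$ bounded in terms of $k_0$, represents $M_s$ on $B_0\cup B_s$.*

*Proof.* Every path meets each $B_a$, and by counting it does so exactly once. Its edges before that vertex lie in $E_{l_a}$, and its later edges do not. Thus $L\subseteq M_s$, and $L\cap I_a$ links $B_{a-1}$ to $B_a$.

Call $a$ *idle* if $M_{a-1}\cup(L\cap I_a)$ represents $M_a$ on $B_0\cup B_a$. By induction and Lemma 6.2, $L$ together with the non-idle sets $I_a$ represents $M_s$. It remains to count the non-idle indices.

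The set $B_0\cap B_a$ decreases with $a$, so it changes at most $k_0$ times. Suppose it does not change at $a$. Extending branch sets along $L\cap I_a$ injects the patterns of $M_{a-1}$ on $B_0\cup B_{a-1}$ into those of $M_{a-1}\cup(L\cap I_a)$ on $B_0\cup B_a$. Hence the number of patterns does not decrease from $M_{a-1}$ to $M_a$. It increases if $a$ is not idle.

There are at most $2^{\binom{2k_0}{2}}$ patterns at any index. So at most $k_0+(k_0+1)2^{\binom{2k_0}{2}}$ indices are non-idle. ∎

### 6.4 The proof

Define the *depth* of an interval $I=E_j\setminus E_i$ to be $0$ if $j=i+1$, and $k_0+1-\min_{i<l<j}|W_l|$ otherwise. We prove the following by induction on $t\le k_0+1$.

**Claim.** *Fix an interval $I=E_j\setminus E_i$ of depth at most $t$, and let $F$ be the union of $t+1$ independent runs. With probability $1-o(1)$, uniformly over $I$, either $F$ is wide or $E(F)\cap I$ represents $I$ on $W_i\cup W_j$.*

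For a single edge, this is part 2 of Theorem 1.3. Otherwise let $l_0<\cdots<l_s$ be all interior positions with minimum boundary size $\kappa$. They divide $I$ into intervals of smaller depth.

If $s\ge1$, Lemma 6.1 and Theorem 1.3 apply to the first run. With probability $1-o(1)$, its output is wide or contains $\kappa$ disjoint $W_{l_0}$–$W_{l_s}$ paths in $G'$. In the latter case, condition on that run and apply Lemma 6.3 to these paths. Keep the $O(1)$ intervals it selects. For every $s\ge0$, also keep the first and last intervals.

The other $t$ runs are independent of this selection. By induction and a union bound, with probability $1-o(1)$ their union is wide or represents every kept interval. Repeated use of Lemma 6.2 proves the claim.

Apply the claim to all of $E(G')$. Both end boundaries equal $T$, and $H$ is a pattern on $T$. With probability $1-o(1)$, the union of the $k_0+2$ runs is wide or contains $H$ as a minor. In either case the algorithm rejects. It uses $O(n^2\log\log n)$ noisy queries in expectation, completing the proof of Theorem 1.1. ∎
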